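# Winner-Take-All Feature Learning Dynamics of Two-Layer Leaky ReLU Networks on Linearly Independent Data

Claude

*Autonomous unpublished manuscript*

A two-layer linear network trained from small initialization first aligns with one feature and then grows along it until the data are fitted. We determine what becomes of this picture for leaky ReLU networks in regression. We study gradient flow at any width, on any linearly independent inputs and almost any labels, when each output weight initially dominates its input weights. As the initialization scale tends to zero with the data fixed, there are still exactly two stages. The neurons race along finitely many directions. Those on the fastest occupied direction interpolate the data alone, and the others remain negligible forever. The learned function is therefore asymptotically convex or concave. Under a non-grazing condition, which holds for sufficiently weakly correlated inputs, it is a single neuron given by an explicit formula. For a bias-free network, a symmetric test distribution and a linear target, the excess risk in this limit exceeds a fixed fraction of the signal at every stopping time. This includes distributions on which linear networks overfit benignly. For nearly orthonormal inputs and labels with unequal positive and negative parts, we also prove the convex-or-concave conclusion non-asymptotically.

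## 1. Introduction

Networks trained from large initialization behave like kernel machines [2, 3], while networks trained from small initialization learn features. The second regime is expected to favor simple functions that generalize. In regression, little is known about which function a nonlinear network selects, except on data with special geometry.

Huang et al. [1] study this regime for two-layer linear networks in the interpolation setting. They describe two stages. The weights first align with $X^\top y$ while the loss barely moves, and then grow until the loss is small. The neural tangent kernel (NTK) acquires a rank-one component along the target. Their experiments show similar stages in a nonlinear network, and they leave nonlinear regression as an open direction.

One might expect a wide nonlinear network to recruit further features as it needs them. For ReLU on orthonormal inputs this happens: one group of neurons fits the positive labels, and a second group later fits the negative ones [8]. We show that a positive slope on the negative half-line changes the outcome. When the inputs are linearly independent, the first group to grow can fit every label. It does so in bounded time, and the residual vanishes before any other group becomes visible.

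Our contributions are as follows.

- **Complete dynamics.** For linearly independent inputs, almost all labels and any width, gradient flow from a small, output-dominated initialization has two stages and interpolates. Only one group of neurons grows, and its output weights share one sign (Theorem 4.1).
- **An explicit predictor.** Under a non-grazing condition, the vanishing-initialization limit is one explicit neuron. We verify the condition for weakly correlated inputs and compute the learned NTK there (Theorem 4.2).
- **Failure of benign overfitting.** In the same limit as Theorem 4.1, a bias-free network cannot learn a linear target under a symmetric test distribution, even with early stopping (Corollary 4.3).
- **A non-asymptotic bound.** For nearly orthonormal inputs and labels with a fixed sign imbalance, a polynomially small initialization already suppresses one sign of output weights (Theorem 4.4).

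## 2. Related Work

**Feature learning from small initialization.** Early alignment of neurons was described in [5] and proved in general forms in [6, 7]. Its effect on the NTK of linear networks is studied in [1, 4]. Analyses that continue to convergence for ReLU regression assume, for example, orthonormal inputs [8], correlated inputs labeled by one neuron [9], or weakly correlated inputs [10].

The closest mechanism is in Lyu et al. [11], who train leaky ReLU networks with the logistic loss on linearly separable data. Under geometric conditions on non-symmetric data, one group of neurons outruns the other. Frei et al. [12] prove low-rank limits for classification of nearly orthogonal data. We borrow the idea of a race between neurons from this literature. We also use the balance law of [18] and a gradient lower bound of the type in [19]. The new steps are to decide the race for all linearly independent inputs, to follow neurons that slide along kinks, and to identify the regression function.

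**Implicit bias and benign overfitting.** For the squared loss, the implicit bias of even one ReLU neuron need not be described by a regularizer, whereas one strictly monotone neuron has a minimum-norm bias [13]. We show when a network of arbitrary width reduces to the latter case. Benign overfitting holds for linear regression [14] and two-layer linear networks [15] under conditions on the covariance. Shamir [16] shows that minimum-norm interpolation can be inconsistent for misspecified and single-neuron models. In our result the target is linear and the network can represent it, so the failure is caused by training. With sufficiently many samples, ReLU networks do learn linear targets [20, 21].

## 3. Preliminaries

### 3.1. Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms. The relation $A\asymp B$ means that $A/B$ is bounded above and below by positive constants. For a vector $y$, let $y_\pm=\max(\pm y,0)$. Scalar functions act on vectors entrywise.

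### 3.2. Data Model

The inputs $x_1,\dots,x_n\in\mathbb R^d$ are the rows of $X$, and $y\in\mathbb R^n$ holds the labels. We assume that the inputs are linearly independent. This holds almost surely if $n\le d$ and they are drawn independently from a density. Let $V$ be their span, $P$ the orthogonal projection onto $V$, $K=XX^\top$ and $X^+=X^\top K^{-1}$.

### 3.3. Neural Network Model and Gradient Flow

Fix $0<\kappa<1$ and let $\phi(h)=\max(h,\kappa h)$. The network, residual and loss are
$$f_\theta(x)=\sum_{j=1}^m a_j\,\phi(\langle w_j,x\rangle),\qquad r=y-f_\theta(X),\qquad L=\tfrac12\|r\|^2 .$$
The factors $1/m$ and $1/n$ used in [1] only rescale weights and time.

A diagonal matrix $D$ is *admissible at $w$* if $D_{ii}=1$ when $\langle x_i,w\rangle>0$, $D_{ii}=\kappa$ when $\langle x_i,w\rangle<0$, and $D_{ii}\in[\kappa,1]$ otherwise. A *Clarke solution* is a locally absolutely continuous curve that satisfies, for almost every $t$,
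$$\dot w_j=a_jX^\top D_jr,\qquad \dot a_j=\langle r,\phi(Xw_j)\rangle,\tag{1}$$
with $D_j$ admissible at $w_j$. We call it a *gradient flow* if also
$$(D_j)_{ii}\in\{\kappa,1\}\quad\text{whenever }\langle x_i,w_j\rangle=0\text{ and }a_jr_i>0 .\tag{2}$$

At the points in (2) the loss has a ridge, and the condition forbids balancing on top of it. Sliding along valleys is allowed. The loss has no Fréchet subgradient on a ridge, so every solution of the limiting-subdifferential inclusion $\dot\theta\in-\partial L(\theta)$ satisfies (1) and (2). Such solutions exist, as limits of the implicit Euler scheme, for continuous nonnegative functions on $\mathbb R^N$ that obey the chain rule [17]. Lemma A.1 verifies that rule. We do not assume uniqueness.

### 3.4. Neural Tangent Kernel

The NTK on the training set is
$$\Theta=\sum_j\Big(a_j^2D_jKD_j+\phi(Xw_j)\phi(Xw_j)^\top\Big).$$

## 4. Main Results

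While the output is small, each neuron is driven by the correlation $G(w)=\langle y,\phi(Xw)\rangle$.

**Definition 4.1.** A *peak* of height $\lambda>0$ is a sign $\varepsilon$ and a unit vector $u\in V$ with
$$\lambda u=\varepsilon X^\top Dy,$$
where $D$ is admissible at $u$, and $D_{ii}\in\{\kappa,1\}$ whenever $\varepsilon y_i>0$. In that case $\lambda=\varepsilon G(u)$. The labels are *generic* if:

- every $y_i$ is nonzero;
- there are finitely many peaks, and their heights are distinct;
- no peak has $\langle x_i,u\rangle=0$ for an index with $\varepsilon y_i>0$.

**Assumption 4.1.**

1. The inputs are linearly independent.
2. The labels are generic.
3. The initialization is $\theta(0)=\alpha\theta^0$, where $|a_j^0|>\|Pw_j^0\|$ for every $j$.

For every $X$ satisfying (1), item (2) excludes only finitely many hyperplanes and quadrics of labels (Lemma A.2). Item (3) holds almost surely for balanced initialization $|a_j^0|=\|w_j^0\|$ with uniformly random directions when $n<d$. It also holds with high probability for the initialization of [1] when the output scale is large enough relative to the input scale. There is no condition on the width or on the angles between inputs.

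### 4.1. Two Stages and One Feature

Let $\gamma\in(0,1)$ be the minimum of $1-\lambda'/\lambda$ over peak heights $\lambda'<\lambda$.

**Theorem 4.1.** *Under Assumption 4.1 there are $\alpha_0,c,C>0$, depending on $(X,y,\kappa,\theta^0)$, with the following property. For every $\alpha\le\alpha_0$ and every gradient flow, there are a peak $(\varepsilon,u)$ of height $\lambda$ and a nonempty set $J$ of neurons with output sign $\varepsilon$ such that, with $t_1=\lambda^{-1}\log(1/\alpha)$:*

*(i) For $t\le t_1$ we have $\|f_{\theta(t)}(X)\|\le Ce^{-2\lambda(t_1-t)}$, and each $j\in J$ satisfies*
$$|a_j|\asymp e^{-\lambda(t_1-t)},\qquad \Big\|\frac{Pw_j}{|a_j|}-u\Big\|\le C\big(e^{-\lambda t/2}+e^{-2\lambda(t_1-t)}\big).$$

*(ii) For $t\ge t_1$ we have $L\le Ce^{-c(t-t_1)}$, and the weights converge.*

*(iii) Each $j\notin J$ satisfies $|a_j|+\|w_j\|\le C\alpha^\gamma$ at all times. Hence, with $\beta_j=|a_j|w_j$,*
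$$\Big|f_{\theta(t)}(x)-\varepsilon\sum_{j\in J}\phi(\langle\beta_j(t),x\rangle)\Big|\le C\alpha^{2\gamma}\|x\|\qquad\text{for all }x\text{ and }t\in[0,\infty].\tag{3}$$

The sum in (3) is convex. Thus the network interpolates the labels with an asymptotically convex or concave function. Appending a constant coordinate to the inputs gives the same conclusion with hidden biases.

### 4.2. The Learned Predictor and Kernel

The winners enter the second stage as one neuron. They can separate only at a particular kind of point.

An *escape orbit* is a Clarke solution $(a,w)$ of the width-one network, defined for all $t\in\mathbb R$, with $w\in V$ and $\|w\|=|a|>0$, such that $a\to0$ and $(\operatorname{sign}a,\,w/\|w\|)$ tends to a peak as $t\to-\infty$. It *grazes* if at some time there are an index $i$ and an admissible $D$ with
$$\langle x_i,w\rangle=0,\qquad ay_i>0,\qquad (KDr)_i=0 .$$
Define
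$$\beta_\varepsilon=X^+\phi^{-1}(\varepsilon y),\qquad F_\varepsilon(x)=\varepsilon\,\phi(\langle\beta_\varepsilon,x\rangle),\qquad D_\varepsilon=\operatorname{diag}\big(\phi'(\varepsilon y_i)\big).$$

**Theorem 4.2.**

*(a) Suppose Assumption 4.1 holds and no escape orbit grazes. Then, with $\varepsilon$ as in Theorem 4.1,*
$$\sup_{\|x\|\le1}|f_{\theta(\infty)}(x)-F_\varepsilon(x)|\to0\qquad\text{as }\alpha\to0 .$$

*(b) Suppose items (1) and (3) of Assumption 4.1 hold, that*
$$\kappa\|x_i\|^2|y_i|>\|y\|\Big(\sum_{k\ne i}\langle x_i,x_k\rangle^2\Big)^{1/2}\quad\text{for all }i,\tag{4}$$
*and that $\|X^\top D_\varepsilon y\|>\|X^\top D_{-\varepsilon}y\|$ for a sign $\varepsilon$ carried by at least one initial output weight. Then the hypotheses of (a) hold, and $\varepsilon$ is the winning sign. Write $X_\varepsilon=D_\varepsilon X$. At any times $t=t(\alpha)$ with $t\to\infty$ and $t_1-t\to\infty$,*
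$$\frac{\Theta(t)}{\sum_ja_j^2}\to X_\varepsilon\Big(I+\frac{X_\varepsilon^\top yy^\top X_\varepsilon}{\|X_\varepsilon^\top y\|^2}\Big)X_\varepsilon^\top .$$
*The final kernel satisfies $\Theta(\infty)\to\|\beta_\varepsilon\|\,X_\varepsilon X_\varepsilon^\top+yy^\top/\|\beta_\varepsilon\|$.*

The first kernel is the target-aligned kernel of [1], with each input rescaled according to the sign of its label. If $\|K-\tau I\|\le\delta\tau$, then (4) holds when $\delta\|y\|<\kappa(1-\delta)\min_i|y_i|$.

The limit can be far from minimum norm. For orthonormal inputs, $F_\varepsilon$ has path norm
$$\sum_j|a_j|\|w_j\|=\big(\|y_\varepsilon\|^2+\kappa^{-2}\|y_{-\varepsilon}\|^2\big)^{1/2}.$$
The interpolant $\phi(\langle X^\top y_+,x\rangle)-\phi(\langle X^\top y_-,x\rangle)$ has path norm only $\|y_+\|+\|y_-\|$.

### 4.3. Generalization

**Corollary 4.3.** *Let Assumption 4.1 hold. Let the test input $x$ have the same law as $-x$ and a finite second moment, and let $f^*$ be odd and square integrable. Then the bias-free network satisfies*
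$$\liminf_{\alpha\to0}\ \inf_{t\in[0,\infty]}\ \mathbb E\big(f_{\theta(t)}(x)-f^*(x)\big)^2\ \ge\ \frac{(1-\kappa)^2}{2(1+\kappa^2)}\,\mathbb E f^*(x)^2 .$$

Consider the model of [1] with Gaussian inputs, $n\le d$ and $y_i=\langle\beta,x_i\rangle+\text{Gaussian noise}$. The data assumptions hold almost surely, for every positive definite covariance and every positive noise level. Two neurons represent the target exactly, because $\phi(h)-\phi(-h)=(1+\kappa)h$.

For example, take $\Sigma=\operatorname{diag}(1,n^{-3/2}I_{n^2})$ and $\beta=e_1$. The minimum-norm linear interpolator has vanishing excess risk as $n\to\infty$ [14], and it is the small-initialization limit of the linear network. The corresponding limit of the leaky ReLU network stays above a fixed error for every $n$ and every width.

### 4.4. A Non-Asymptotic Bound

The threshold $\alpha_0$ above depends on the data and can be extremely small. Near orthogonality it can be controlled.

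**Theorem 4.4.** *Let $\|y\|=1$ and $\Delta=\|D_\varepsilon y\|-\|D_{-\varepsilon}y\|>0$. There are $c,C>0$, depending only on $\kappa$ and $\Delta$, with the following property. Suppose $\|K-I\|\le c$. Let $\mu=\|\theta(0)\|$, and suppose that one neuron has $\varepsilon a_j(0)\ge\max(2\|Pw_j(0)\|,\mu/q)$, where $q^2\mu^\Delta\le c$. Then every Clarke solution converges to zero loss, and*
$$\sup_{t\ge0}\sum_{j:\ \varepsilon a_j(t)<0}\big(a_j^2+\|w_j\|^2\big)\le Cq^2\mu^\Delta .$$

After rescaling, $\|K-I\|\le c$ is the kind of concentration that [1] obtains from its trace condition. If the neurons have comparable initial sizes, then $q$ is of order $\sqrt m$. An initialization norm that is polynomially small in $m$ then suffices, independently of $n$ and $d$.

Table 1: Comparison with related analyses of two-layer networks.

| Work | Setting | Activation | Data | Outcome |
|---|---|---|---|---|
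| [1] | Regression | Linear | Nearly isotropic Gram matrix | Two stages, aligned NTK |
| [8] | Regression | ReLU | Orthonormal | Two groups of neurons |
| [9] | Regression | ReLU | Correlated, one-neuron teacher | Rank-one limit |
| [11] | Classification | Leaky ReLU | Separable, with further conditions | Linear classifier |
| [12] | Classification | Leaky ReLU | Nearly orthogonal | Rank at most two |
| This work | Regression | Leaky ReLU | Linearly independent, generic labels | One group; one explicit neuron if no grazing |

## 5. Proof Sketch

The component of $w_j$ orthogonal to $V$ never moves and does not affect training. In this section and the appendices, $w_j$ therefore denotes $Pw_j$. Set
$$M_j=a_j^2+\|w_j\|^2,\qquad M=\sum_jM_j,$$
and let $T$ be the first time at which $M$ equals a small constant $\varrho$.

**Phase 1: Alignment.** Each neuron climbs $\pm G$ until its direction is near a peak. There the only kinks it can meet are concave, so it stays near a ray even while sliding. The peak's height becomes its growth rate.

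**Lemma 5.1.** *Under Assumption 4.1 there is $\varrho>0$ such that, for small $\alpha$, we have $T\asymp\log(1/\alpha)$. Each neuron has a peak $(\operatorname{sign}a_j,u_j)$ of height $\lambda_j$ such that, for $t\le T$,*
$$|a_j|\asymp\alpha e^{\lambda_jt},\qquad \Big\|\frac{w_j}{|a_j|}-u_j\Big\|\le Ce^{-\lambda_jt/2}+C\sup_{t'\le t}M(t').$$
*For $C\le t\le T$, $\langle x_i,w_j\rangle$ has the sign of $\langle x_i,u_j\rangle$ whenever the latter is nonzero.*

**Phase 2: Interpolation.** Linear independence and $\kappa>0$ make the residual decay exponentially once any neuron is large. Each neuron can then grow only by a bounded factor.

**Lemma 5.2.** *Let $0<\varrho\le\|y\|/\|X\|$. There are $c,C>0$, depending only on $\varrho$, $\kappa$, $\|y\|$ and bounds on the singular values of $X$, with the following property. For any Clarke solution with $T<\infty$ and $M(0)(1+T)\le c$, we have $\int_0^TM\,dt\le C$, and for $t\ge T$,*
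$$\|r\|+\|\dot\theta\|\le Ce^{-c(t-T)},\qquad C^{-1}M_j(T)\le M_j(t)\le CM_j(T).$$

The last ingredient compares two winners. The quantity below is conserved in a linear network. Here it can increase only at a sample that separates the two neurons and has positive residual.

**Lemma 5.3.** *Let $a_j,a_k>0$ along a Clarke solution. Then $Q_{jk}=a_ja_k-\langle w_j,w_k\rangle$ is nonincreasing on any interval on which every $i$ satisfies $r_i\le0$ or $\langle x_i,w_j\rangle\langle x_i,w_k\rangle>0$.*

## 6. Conclusion and Discussion

The two-stage picture of [1] extends to leaky ReLU networks on linearly independent inputs with generic labels. In the vanishing-initialization limit, the first group of neurons to grow is also the last. This prevents a bias-free network from learning even a linear target.

The results concern gradient flow rather than gradient descent with a fixed step. Except in Theorem 4.4, the initialization tends to zero with the data fixed, and the required scale may deteriorate as the peak heights approach each other or as $\kappa\to0$. We have not proved the single-neuron formula for almost every dataset. The convex-or-concave conclusion and the risk bound do not depend on it. Removing the non-grazing condition and treating deeper networks remain open.

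## A. Preliminary Lemmas

Write $B=\|X\|$, and let $\sigma>0$ be the least singular value of $X$. The substitution $(a,y)\mapsto(-a,-y)$ preserves (1) and (2). We use it to reduce statements about either sign to the positive one.

**Lemma A.1.** *Along any Clarke solution, $a_j^2-\|w_j\|^2$ is constant, and*
$$\|r-y\|\le\tfrac12BM,\qquad |\dot M_j|\le2B\|r\|M_j,\qquad -\dot L=\|\dot\theta\|^2\ge\kappa^2\sigma^2\|r\|^2\sum_ja_j^2 .$$

*Proof.* An absolutely continuous function has derivative zero almost everywhere on its zero set. Hence, along any absolutely continuous curve, $\frac d{dt}\phi(Xw)=DX\dot w$ almost everywhere for every admissible $D$. This is the chain rule, and with (1) it gives $\dot L=-\|\dot\theta\|^2$.

Since $\phi(Xw)=DXw$, both $a_j\dot a_j$ and $\langle w_j,\dot w_j\rangle$ equal $a_j\langle r,\phi(Xw_j)\rangle$. The remaining claims follow from $\|\phi(Xw)\|\le B\|w\|$ and $\|X^\top Dr\|\ge\kappa\sigma\|r\|$. ∎

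**Lemma A.2.** *For linearly independent inputs, all labels outside finitely many hyperplanes and quadrics are generic. For $y\ne0$ and either sign $\varepsilon$, the maximum of $\varepsilon G$ on the unit sphere of $V$ is the height of a peak of sign $\varepsilon$.*

*Proof.* First exclude the hyperplanes $y_i=0$. Given a peak, let
$$Z=\{i:\langle x_i,u\rangle=0,\ \varepsilon y_i<0\},$$
and let $\Pi_Z$ project onto the orthogonal complement of $\{x_i:i\in Z\}$. As $u=\Pi_Zu$,
$$\lambda u=\varepsilon v_{Z,D},\qquad v_{Z,D}=\sum_{i\notin Z}D_{ii}\,y_i\,\Pi_Zx_i,\qquad D_{ii}\in\{\kappa,1\}\ \text{ for } i\notin Z.$$
There are finitely many such patterns $(Z,D)$, hence finitely many peaks. Also $Z\ne\{1,\dots,n\}$.

For $i\notin Z$, the linear form $y\mapsto\langle x_i,v_{Z,D}\rangle$ has $y_i$-coefficient $D_{ii}\|\Pi_Zx_i\|^2\neq0$. Excluding the zero sets of these forms gives $\langle x_i,u\rangle\ne0$ for all $i\notin Z$.

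In the quadratic form $\|v_{Z,D}\|^2$, the coefficient of $y_i^2$ is $D_{ii}^2\|\Pi_Zx_i\|^2$ for $i\notin Z$ and zero for $i\in Z$. These coefficients determine the pattern. We exclude the quadrics on which two different forms agree.

Two peaks of equal height now have the same pattern, so $\varepsilon u=\varepsilon'u'$. If $u'=-u$, admissibility at any $i\notin Z$ would force $D_{ii}$ to equal both $1$ and $\kappa$. Thus the two peaks coincide.

For the last claim, the choice $Xw=\varepsilon y$ shows that the maximum $\lambda$ is positive. At a maximizer $u$, the inequality $\varepsilon G(w)\le\lambda\|w\|$ shows that $\lambda u$ is a Fréchet supergradient. In the coordinates $h=Xw$, the function is $\sum_i\varepsilon y_i\phi(h_i)$. A supergradient exists only when no summand is at a convex kink, and it then has the form $\varepsilon X^\top Dy$ with $D$ admissible. So $u$ is a peak. ∎

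## B. Stage-wise Analysis of Gradient Flow

*Proof of Lemma 5.2.* Lemma A.1 gives $2\sum_ja_j^2\ge M-M(0)$. On $[0,T]$ we have $\|y\|/2\le\|r\|\le2\|y\|$, and so
$$L(0)-L(T)\ge c\int_0^TM\,dt-cM(0)T.\tag{5}$$
This bounds $\int_0^TM\,dt$ from above. In the other direction, $\dot M\le4B\|y\|M$ gives
$$\int_0^TM\,dt\ge\frac{\varrho-M(0)}{4B\|y\|}.$$
Since $L(0)\le\frac12\|y\|^2+CM(0)$, inequality (5) yields $L(T)\le\frac12\|y\|^2-c$ when $M(0)(1+T)$ is small enough.

The loss is nonincreasing. For $t\ge T$ we therefore have $\frac12BM\ge\|y\|-\|r\|\ge c$, and so $\sum_ja_j^2\ge c$. Lemma A.1 now gives $\dot L\le-cL$. Thus $\|r\|$ decays exponentially and $\int_T^\infty\|r\|\,dt\le C$.

The bounds on $M_j$ follow from $|\dot M_j|\le2B\|r\|M_j$. The bound on $\dot\theta$ follows from $\|\dot\theta\|\le B\|r\|\sqrt M$. ∎

*Proof of Lemma 5.1.* Choose $R\in(0,\frac12]$ such that, for every peak, $|\langle x_i,u\rangle|>R\|x_i\|$ whenever $\langle x_i,u\rangle\ne0$. On $[0,T]$ we have $\|r-y\|\le\omega:=B\varrho/2$. We impose finitely many smallness conditions on $\omega$, all depending only on $(X,y,\kappa)$. The first is $\omega<\min_i|y_i|$, so that $r_i$ and $y_i$ have the same sign.

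Fix a neuron, divide its weights by $\alpha$, and call the result $(a,w)$. Then $a^2=d_0+\|w\|^2$, with $d_0>0$ independent of $\alpha$. The sign of $a$ is constant, and we may take it to be positive. In the time $s=\int_0^ta\,dt'$,
$$\frac{dw}{ds}=g:=X^\top Dr .$$
Put $g_0=X^\top Dy$, $b_0=\kappa\sigma\|y\|$ and $b_1=B\|y\|$. Then $\|g-g_0\|\le B\omega$ and $b_0\le\|g_0\|\le b_1$.

**Step 1: reaching a peak.** If $B\omega\le b_0/2$, then
$$\frac{d}{ds}G(w)=\langle g_0,g\rangle\ge b_0^2/2,\qquad \|g\|\le2b_1 .$$
So there is $s_1>0$, depending on $\theta^0$, such that for $s\ge s_1$,
$$G(w)\ge b_0^2s/3,\qquad b_0^2s/(3b_1)\le\|w\|\le3b_1s .$$
In particular, $\Phi:=G(w)/\|w\|\ge c_0:=b_0^2/(9b_1)$.

Let $g_0^\perp$ be the component of $g_0$ orthogonal to $w$. Since $G(w)=\langle g_0,w\rangle$,
$$\frac{d\Phi}{ds}=\frac{\langle g_0^\perp,g\rangle}{\|w\|}\ge\frac{\|g_0^\perp\|\big(\|g_0^\perp\|-B\omega\big)}{\|w\|}.$$

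Consider the pairs $(\hat w,D)$ with $\|\hat w\|=1$, $G(\hat w)\ge c_0$, $D$ admissible at $\hat w$, and $D_{ii}\in\{\kappa,1\}$ for $y_i>0$. This set is compact. By (2), it contains the direction and slope matrix of our neuron for almost every $s\ge s_1$. On this set, $g_0^\perp$ vanishes only when $\hat w$ is a positive peak. Hence $\|g_0^\perp\|\ge c_1>0$ whenever $\hat w$ is at distance at least $R/2$ from all positive peaks.

Require $B\omega\le c_1/2$. As long as the direction stays that far from the peaks, $d\Phi/ds\ge c_1^2/(6b_1s)$. But $\Phi\le b_1$. The direction therefore comes within $R/2$ of a positive peak $u$, of height $\lambda$, at some $s_2\in[s_1,C]$.

Since $a\ge\sqrt{d_0}$, this happens at a time $t_2\le C$. That time precedes $T$ for small $\alpha$, because $\dot M\le CM$ gives $T\ge c\log(1/\alpha)$.

**Step 2: trapping.** Write $\lambda u=X^\top D^uy$ and define
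$$\ell(s)=\|w(s_2)\|+\lambda(s-s_2),\qquad e=w-\ell u .$$
While $\|e\|\le R\ell$, the matrices $D$ and $D^u$ can differ only at indices with $\langle x_i,u\rangle=0$. At such an index, genericity gives $y_i<0$. Also $\langle x_i,e\rangle=\langle x_i,w\rangle$, and admissibility gives $(D_{ii}-D^u_{ii})\langle x_i,w\rangle\ge0$. Therefore
$$\langle X^\top(D-D^u)y,e\rangle\le0,\qquad\text{and so}\qquad \frac{d\|e\|}{ds}\le B\|r-y\|.\tag{6}$$

Require $B\omega\le\lambda R/2$ for every peak height $\lambda$. Since $\|e(s_2)\|\le R\ell(s_2)/2$, inequality (6) keeps $\|e\|\le R\ell/2$ up to time $T$. This proves the claim about signs.

It also gives $a\ge\|w\|\ge\ell/2$, and hence $\dot\ell=\lambda a\ge\lambda\ell/2$. Because $\alpha^2a^2\le\varrho$ on $[0,T]$, we obtain $T\le C\log(1/\alpha)$. Lemma 5.2 now applies and gives $\int_0^T\|r-y\|\,dt\le C$.

**Step 3: the growth rate.** Let $E=(\sqrt{d_0}+\|e\|)/\ell$, so that $|a/\ell-1|\le E$. We have $a\le C\ell$ and $\ell(t')/\ell(t)\le e^{-\lambda(t-t')/2}$ for $t_2\le t'\le t$. Integrating (6) in the original time gives
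$$E(t)\le Ce^{-\lambda t/2}+C\int_0^te^{-\lambda(t-t')/2}\,\|r(t')-y\|\,dt' .\tag{7}$$
Thus $\int_{t_2}^TE\,dt\le C$. Since $\frac d{dt}\log\ell=\lambda+O(E)$, we get $a\asymp\ell\asymp e^{\lambda t}$.

Finally, $\|w/a-u\|\le CE$, so (7) and $\|r-y\|\le BM/2$ give the bound on the direction. On the bounded interval $[0,t_2]$ both estimates are immediate. ∎

*Proof of Theorem 4.1.* Let $\lambda=\max_j\lambda_j$ and $J=\{j:\lambda_j=\lambda\}$. Peak heights are distinct, so all neurons in $J$ share one peak $(\varepsilon,u)$.

Lemma 5.1 gives $M\asymp\alpha^2e^{2\lambda t}$ on $[0,T]$. Since $M(T)=\varrho$, we have $T=t_1+O(1)$. Parts (i) and (ii) follow from Lemmas 5.1 and 5.2, with the bounded time between $T$ and $t_1$ absorbed into the constants.

For $j\notin J$ and $t\le T$,
$$\sqrt{M_j(t)}\le C\alpha e^{\lambda_jT}\le C\alpha^{1-\lambda_j/\lambda}\le C\alpha^\gamma .$$
Lemma 5.2 extends this to all later times. The components orthogonal to $V$ are $O(\alpha)$, so (iii) follows. ∎

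## C. The Predictor and Its Risk

*Proof of Lemma 5.3.* With $h_j=Xw_j$, equation (1) gives
$$\dot Q_{jk}=\sum_ir_i\,\big((D_j)_{ii}-(D_k)_{ii}\big)\,(a_kh_{ji}-a_jh_{ki}).$$
By admissibility, the product of the last two factors is nonnegative. It is zero when $h_{ji}h_{ki}>0$. ∎

*Proof of Theorem 4.2(a).* It suffices to show that every sequence $\alpha\to0$ has a subsequence along which the claim holds. Pass to a subsequence with fixed $(\varepsilon,u,J)$, and take $\varepsilon=+$.

For $C\le t\le T$, each index $i$ falls into one of two cases:

- $\langle x_i,u\rangle\ne0$, and all winners have that sign at $x_i$;
- $\langle x_i,u\rangle=0$, and then $y_i<0$ and $r_i<0$.

Lemma 5.3 therefore gives $0\le Q_{jk}\le C\alpha^2$ on this interval, for $j,k\in J$.

The shifted curves $\theta(T+\cdot)$ are uniformly bounded and Lipschitz. A further subsequence converges locally uniformly on $\mathbb R$. Taking weak-* limits of the $D_j$ shows that the limit is a Clarke solution.

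In the limit, the neurons outside $J$ vanish. Those in $J$ satisfy $\|w_j\|=a_j>0$, and as $t\to-\infty$ they tend to zero with direction $u$. All $Q_{jk}$ vanish for $t\le0$.

Let $t_0$ be the supremum of the times up to which all $Q_{jk}$ vanish. Until $t_0$, the winners have a common direction $\hat w$, and the ratios $a_j/a_k$ are constant. So $a=(\sum_ja_j^2)^{1/2}$ and $w=a\hat w$ solve the width-one equations. Continued past $t_0$ by any Clarke solution, they form an escape orbit.

Suppose $t_0<\infty$. We check the hypothesis of Lemma 5.3 just after $t_0$, one index at a time.

- If $\langle x_i,w(t_0)\rangle\ne0$, all winners keep that sign.
- If $\langle x_i,w(t_0)\rangle=0$ and $y_i<0$, then $r_i(t_0)=y_i<0$, and $r_i$ stays negative.
- If $\langle x_i,w(t_0)\rangle=0$ and $y_i>0$, the non-grazing condition gives $(KDr)_i\ne0$ for every $D$ admissible at $w(t_0)$. These matrices form a compact convex set, so the sign is fixed. For $t$ near $t_0$, every $D_j(t)$ belongs to this set. Since $\frac d{dt}\langle x_i,w_j\rangle=a_j(KD_jr)_i$, all winners leave the hyperplane on the same side.

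Thus the nonnegative quantities $Q_{jk}$ remain zero after $t_0$, a contradiction.

The limit is therefore a single neuron for all time. Its residual tends to zero, so $\beta=\lim_{t\to\infty}aw\in V$ satisfies $\phi(X\beta)=y$. This forces $\beta=\beta_+$. The bound on $\dot\theta$ in Lemma 5.2 is uniform in $\alpha$, so the limits $\alpha\to0$ and $t\to\infty$ can be exchanged. ∎

*Proof of Theorem 4.2(b).* Let $D$ be diagonal with entries in $[\kappa,1]$, and let $\|r\|\le\|y\|$ with $r_i=y_i$. By (4) and Cauchy–Schwarz,
$$\operatorname{sign}(y_i)\,(KDr)_i\ \ge\ \kappa K_{ii}|y_i|-\|y\|\Big(\sum_{k\ne i}K_{ik}^2\Big)^{1/2}>0.\tag{8}$$

Taking $r=y$ shows that a peak of sign $\varepsilon'$ has $\operatorname{sign}\langle x_i,u\rangle=\operatorname{sign}(\varepsilon'y_i)$ for every $i$. There is thus exactly one peak of each sign, with height $\|X^\top D_{\varepsilon'}y\|$. The labels are generic, and the stated sign wins.

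Along an escape orbit, $\|r\|\le\|y\|$, and $r_i=y_i$ whenever $\langle x_i,w\rangle=0$. So (8) excludes grazing, and part (a) applies.

At the stated intermediate times, Lemma 5.1 shows that the neurons outside $J$ carry a vanishing share of $\sum_ja_j^2$. For the winners, $D_j=D_\varepsilon$ and $w_j/|a_j|\to\varepsilon X_\varepsilon^\top y/\|X_\varepsilon^\top y\|$. Substituting into the definition of $\Theta$ gives the first kernel.

At convergence, the limiting neuron has $a^2=\|\beta_\varepsilon\|$ and $a\phi(Xw)=y$, and it lies on no kink. This gives the second kernel. ∎

*Proof of Corollary 4.3.* By (3), it suffices to bound the risk of $g=\varepsilon\sum_j\phi(\langle\beta_j,\cdot\rangle)$. Its odd and even parts are
$$g_o(x)=\varepsilon\,\frac{1+\kappa}2\sum_j\langle\beta_j,x\rangle,\qquad g_e(x)=\varepsilon\,\frac{1-\kappa}2\sum_j|\langle\beta_j,x\rangle| .$$
So $|g_e|\ge\rho|g_o|$, where $\rho=(1-\kappa)/(1+\kappa)$. Odd and even functions are orthogonal under the test distribution. Hence
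$$\mathbb E(g-f^*)^2\ge\mathbb E\big[(g_o-f^*)^2+\rho^2g_o^2\big]\ge\frac{\rho^2}{1+\rho^2}\,\mathbb E(f^*)^2 ,$$
where the last step minimizes pointwise over $g_o$. Finally, $\rho^2/(1+\rho^2)=(1-\kappa)^2/\big(2(1+\kappa^2)\big)$. ∎

## D. The Non-Asymptotic Bound

*Proof of Theorem 4.4.* Take $\varepsilon=+$. Let $\delta=\|K-I\|$ and $\omega=B\varrho/2$, both small in terms of $\kappa$ and $\Delta$. Set
$$\lambda'=\|D_+y\|-\Delta/4,\qquad \lambda''=\|D_-y\|+\Delta/4 .$$

**The distinguished neuron grows at rate at least $\lambda'$.** Write it as $(a,w)$, with $b=a(0)\ge\mu/q$ and $h=Xw$. The balance law gives $a\ge\max(b/2,\|w\|)$. In the time $s=\int a\,dt$, and up to $T$,
$$\frac{dh}{ds}=Dy+\xi,\qquad \xi=(K-I)Dr+D(r-y),\qquad\|\xi\|\le2\delta+\omega .$$

For $y_i\ne0$, let $S_i$ be the set of times in $[0,s]$ at which $y_ih_i\le0$. Integrating the derivative of $\min(\operatorname{sign}(y_i)h_i,0)$ gives
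$$\kappa|y_i|\,|S_i|\le|h_i(0)|+\int_0^s|\xi_i|\,ds' .$$
Outside $S_i$ we have $D_{ii}=(D_+)_{ii}$. Minkowski's inequality then yields
$$\|h(s)-sD_+y\|\le(1+\kappa^{-1})\big(\|h(0)\|+(2\delta+\omega)s\big).$$

For small $\delta$ and $\omega$, it follows that $ds/dt=a\ge\max(b/2,\ \lambda's-C_1b)$. After a time bounded by a constant, $\lambda's-C_1b\ge b$. From then on this quantity grows at exponential rate at least $\lambda'$. Therefore
$$T\le C+\frac1{\lambda'}\log(q/\mu).$$
In particular $M(0)(1+T)\le Cq\mu\le Cq^2\mu^\Delta$. Lemma 5.2 applies and gives convergence to zero loss.

**Negative neurons grow at rate at most $\lambda''$.** Termwise, $-y_i\phi(h_i)\le(D_-)_{ii}|y_i||h_i|$. Hence $-G(w)\le\|D_-y\|\,\|Xw\|$. For small $\delta$ and $\omega$, this gives $\dot M_j\le2\lambda''M_j$ whenever $t\le T$ and $a_j<0$.

At any time with $a_j=0$, the balance law gives $M_j\le M_j(0)$. Now consider a neuron with $a_j(t)<0$. Start from the last earlier time at which $a_j$ vanished, or from time zero if there is none. The growth bound up to $T$, and Lemma 5.2 afterwards, give
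$$M_j(t)\le CM_j(0)e^{2\lambda''T}.$$

Summing over these neurons gives at most
$$C\mu^2(q/\mu)^{2\lambda''/\lambda'}\le Cq^2\mu^\Delta,$$
because $\lambda'-\lambda''=\Delta/2$ and $\lambda'\le1$. The components orthogonal to $V$ add at most $\mu^2$. ∎
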